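# PERIOD TWO IN CONSTANT-STEP SUBGRADIENT OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

Held, Wolfe and Crowder solved a traveling-salesman relaxation exactly when two successive subgradients happened to cancel. We study when this must happen for an unconstrained piecewise linear concave function. With a small constant step and lexicographic tie-breaking, it happens from every starting point if the subdifferential common to all maximizers is symmetric about the origin. For rational data without that symmetry, some linear rescaling makes it fail on an open set of starting points. In particular, a linear program over the unit cube whose solution is unique and half-integral is solved exactly by the average of two successive Lagrangian solutions. For every denominator greater than two, the period can instead be exponentially long.

## 1. Introduction

Relaxing the equations of a linear program leads to the problem

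$$\text{maximize } w(\pi),\quad \pi\in \mathrm E^n, \tag{1.1}$$

where

$$w(\pi)=\min\{c_k+\pi\cdot v_k:\ k=1,\dots,K\}. \tag{1.2}$$

The subgradient method moves from $\pi^j$ along a vector $v^j=v_k$ for which this minimum is attained. Held, Wolfe and Crowder [11] saw it deliver exact answers to such problems in two ways. On assignment problems with a unique solution it stopped with $v^j=0$, which they traced to the dimension of the optimal set. On the 42-city traveling-salesman problem it did not stop, but iterations 1850 and 1851 gave opposite subgradients. The two 1-trees cost 688 and 706, and their average was an optimal fractional solution of value 697. They used this second event without explaining it. We ask when it is bound to occur.

Say that a run *alternates* if $v^j+v^{j+1}=0$ for some $j$. We take the step size to be constant, as did Held and Karp [10]. Let $Z$ be the set of subgradients common to all maximizers of $w$. Our main result is that if $Z=-Z$, the step is small enough, and ties are broken lexicographically, then every run alternates, and the two pieces involved give the exact optimal value. The data may be any real numbers. Conversely, if the $v_k$ are rational and $Z\ne -Z$, the relaxed equations can be rewritten so that, for every small step, an open set of runs never alternates. The step rule of [11] is not covered, and we show by an example that the theorem is false for it.

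Most work on recovering primal solutions concerns long averages of the Lagrangian solutions. These approach the optimal set under suitable diminishing steps [1, 14], and are approximately optimal under a constant step [17]. Exact answers have come from solving a linear program over the generated columns [11, Theorem 6.3], or from termination of the iteration itself, studied recently by Lee [15] for projected steps. We know of no earlier criterion for exact recovery from a pair of iterates.

The constant-step iteration is also closely related to the perceptron, whose orbits are bounded [3], and to "herding" [19], whose orbits are in general not periodic. Orbits of period two are much studied for smooth gradient descent near its stability limit; see Litman [16]. The nearest relative of our result is the theorem of Goles and Olivos [8] that symmetric threshold networks have period at most two, together with its extension by Poljak and Turzík [18]. From that subject we borrow the idea of a decreasing energy [7]. Our iteration accumulates all its past choices and has infinitely many states, so we need both a different energy and a proof that the orbit repeats at all.

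Section 2 fixes notation. Sections 3 and 4 prove the theorem and its converse. Sections 5 and 6 interpret the symmetry condition for the assignment and traveling-salesman problems. Section 7 shows that the pattern "integral solution, period one; half-integral solution, period two" does not continue.

## 2. The subgradient method

We suppose throughout that $w$ is bounded above, with maximum $w^*$. An index is *active* at $\pi$ if it attains the minimum in (1.2). Given $\pi^0$ and $t>0$, the iteration is

$$\pi^{j+1}=\pi^j+t\,v^j,\qquad v^j=v_{k(j)},\quad c^j=c_{k(j)}, \tag{2.1}$$

where $k(j)$ is an active index chosen by a rule depending only on $\pi^j$. The *lexicographic rule* takes the lexicographically least active $v_k$. If $v^j+v^{j+1}=0$, then $\pi^{j+2}=\pi^j$, and the same two steps repeat forever. Termination with $v^j=0$ is a special case.

Let $K_0$ be the set of indices active at every maximizer. By averaging maximizers we obtain one, $\pi^*$, at which no other index is active. Put

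$$Z=\partial w(\pi^*)=\operatorname{conv}\{v_k:k\in K_0\},\qquad G=\max_{v\in Z}|v|,\qquad \gamma_k=c_k+\pi^*\cdot v_k-w^*.$$

Thus $\gamma_k=0$ on $K_0$ and $\gamma_k>0$ elsewhere. The threshold for the step size is

$$t_0=\min\{2\gamma_k/|v_k|^2:\ k\notin K_0,\ v_k\neq0\}, \tag{2.2}$$

with $t_0=\infty$ if the set is empty. An index $k\notin K_0$ with $v_k=0$ is never active.

**Lemma 2.1.** *The origin lies in the relative interior of $Z$. If $t<t_0/2$ and $v^j+v^{j+1}=0$, then $\frac12(c^j+c^{j+1})=w^*$.*

**Proof.** If the first statement failed, some $d$ would have $d\cdot v_k\ge0$ for all $k\in K_0$, strictly for one of them. For small $\epsilon>0$, the point $\pi^*+\epsilon d$ would be a maximizer at which that index is inactive.

If $v^j+v^{j+1}=0$, direct calculation gives $\gamma_{k(j)}+\gamma_{k(j+1)}=c^j+c^{j+1}-2w^*$ and

$$\gamma_{k(j)}+\gamma_{k(j+1)}+[w^*-w(\pi^j)]+[w^*-w(\pi^{j+1})]=t|v^j|^2. \tag{2.3}$$

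All four terms on the left are nonnegative. By (2.2), both indices therefore lie in $K_0$, and the second statement follows. ∎

In the applications we start from a linear program

$$\min\{c\cdot x:\ Ax=b,\ x\in X\}, \tag{2.4}$$

where $X$ is a polytope with vertices $x_k$, and set $c_k=c\cdot x_k$ and $v_k=Ax_k-b$. Write $x^j=x_{k(j)}$. If $v^j+v^{j+1}=0$ and $\frac12(c^j+c^{j+1})=w^*$, then $\frac12(x^j+x^{j+1})$ solves (2.4).

**Lemma 2.2.** *Let $F$ be the smallest face of $X$ containing all solutions of (2.4). Then $Z=AF-b$. If the solution $x^*$ is unique, then $Z=-Z$ if and only if $F$ is symmetric about $x^*$.*

**Proof.** The dual of (1.1) is to minimize $\sum c_ky_k$ subject to $y\geq0$, $\sum y_k=1$ and $\sum y_kv_k=0$. Its solutions are the representations of solutions of (2.4) as convex combinations of vertices. By strict complementary slackness, $k\in K_0$ exactly when $y_k>0$ in one of them, that is, when $x_k\in F$.

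A unique solution $x^*$ lies in the relative interior of $F$. If $d\ne0$ were parallel to $F$ with $Ad=0$, then both $x^*\pm\epsilon d$ would be feasible, and hence optimal. So $x\mapsto Ax-b$ is one-to-one on the affine hull of $F$, and it sends $x^*$ to $0$. ∎

## 3. Establishing alternation

**Theorem 3.1.** *Suppose $Z=-Z$ and $0<t<t_0$. Under the lexicographic rule, for every $\pi^0$ and all sufficiently large $j$,*

$$v^j+v^{j+1}=0,\qquad \tfrac12(c^j+c^{j+1})=w^*. \tag{3.1}$$

*Under any other rule the same holds for almost every $\pi^0$.*

Put $p^j=\pi^j-\pi^*$, and define

$$h(p)=\min_{v\in Z}p\cdot v,\qquad \Phi(p)=|p|^2+t\,h(p).$$

Neither the objective nor the distance to $\pi^*$ need be monotone along a run, but $\Phi$ is.

**Lemma 3.2.** *Suppose $Z=-Z$, and let $k=k(j)$. If $k\in K_0$, then*

$$\Phi(p^j)-\Phi(p^{j+1})=t\,[\,p^{j+1}\cdot(-v^j)-h(p^{j+1})\,]\ge0. \tag{3.2}$$

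*If $k\notin K_0$, then*

$$\Phi(p^j)-\Phi(p^{j+1})\ge t\,(2\gamma_k-t|v_k|^2). \tag{3.3}$$

**Proof.** Write $p,p',v$ for $p^j,p^{j+1},v^j$. Since $k$ is active, $\gamma_k+p\cdot v\le h(p)$, with equality if $k\in K_0$. Also

$$|p'|^2-|p|^2=t\,(p+p')\cdot v=2t\,p\cdot v+t^2|v|^2.$$

For $k\in K_0$ the middle expression gives the equation in (3.2), and the inequality holds because $-v\in Z$. For $k\notin K_0$ the last expression gives

$$\Phi(p')-\Phi(p)\le t[h(p)+h(p')]-2t\gamma_k+t^2|v|^2,$$

and $h\le0$ because $0\in Z$. ∎

We have $|p|^2-tG|p|\le\Phi(p)\le|p|^2$. For $t<t_0$ the lemma therefore gives

$$|p^j|\le|p^0|+tG,\qquad -\tfrac14t^2G^2\le\Phi(p^j)\le|p^0|^2. \tag{3.4}$$

For rational $v_k$ a bounded run must repeat a point. For real $v_k$ it might conceivably wander forever, losing less and less energy. The next lemma excludes this.

**Lemma 3.3.** *Let $P$ be a polynomial on $\mathrm E^n$ whose zero set is bounded. Let $\{p^j\}$ be a bounded sequence whose increments lie in a finite set $U$, and suppose $P(p^j)\to0$. Then the $p^j$ are not all distinct.*

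**Proof.** Suppose they are. Let $\Omega$ consist of the infinite sequences over $U$ each of whose initial segments occurs infinitely often as a block of consecutive increments. This set is nonempty, compact in the product topology, and mapped into itself by the shift.

Birkhoff's recurrence theorem [6, Chapter 1] says that a continuous map of a nonempty compact metric space into itself has a recurrent point. So there is an $\omega\in\Omega$ each of whose initial segments occurs again later in $\omega$. Let $s_i$ be the sum of its first $i$ terms, with $s_0=0$. Since the $p^j$ are distinct, $s_i\ne0$ for $i>0$.

The polynomials $P(\,\cdot+s_i)$ have bounded degree, so for some $m$ they are all linear combinations of those with $i\le m$. Let

$$Y=\{p:\ P(p+s_i)=0\ \text{ for } 0\le i\le m\}.$$

This set is bounded. It is nonempty, because it contains any limit point of the positions $p^j$ from which the next $m$ increments are the first $m$ terms of $\omega$.

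Choose $r>0$ such that $s_{r+i}=s_r+s_i$ for $0\le i\le m$. If $p\in Y$, then $P(p+s_i)=0$ for every $i$, and so $p+s_r\in Y$. But a nonempty bounded set cannot be mapped into itself by a nonzero translation. ∎

**Proof of Theorem 3.1.** By Lemma 3.2 and (3.4), the run is bounded and $\Phi(p^j)$ decreases to a limit $\phi$. The polynomial

$$P(p)=\prod_{k\in K_0}\big(|p|^2+t\,p\cdot v_k-\phi\big)$$

has a bounded zero set. It tends to zero along the run, since at $p^j$ one of its factors equals $\Phi(p^j)-\phi$. By Lemma 3.3 a point is repeated, so the run enters a cycle.

On the cycle $\Phi$ is constant. By (3.3), every index used there lies in $K_0$. By (3.2), $-v^j$ minimizes $p^{j+1}\cdot v$ over $Z$. Since an index of $K_0$ is active at $\pi^{j+1}$, it follows that $-v^j$ is a convex combination of vectors active there. The lexicographic rule then gives $v^{j+1}\preceq -v^j$, that is,

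$$v^j+v^{j+1}\preceq0 .$$

These vectors sum to zero around the cycle, so each of them is zero. Since both indices lie in $K_0$, we have $c^j+c^{j+1}=2w^*$.

Finally, all iterates lie in the countable set $\pi^0+t\sum_k\mathbb Zv_k$. Unless $\pi^0$ lies on one of countably many hyperplanes, no iterate has two different active vectors, and all rules give the same run. ∎

Some care with ties is necessary. For $w=-\max(|\pi_1|,|\pi_2|)$ and $t=1$, a rule can visit the four points $(\pm\frac12,\pm\frac12)$ in rotation.

**Corollary 3.4.** *Let $X$ be the unit cube, and let (2.4) have a unique solution $x^*$. Use the lexicographic rule with $t<t_0/2$. If $2x^*$ is integral, then in every run $\frac12(x^j+x^{j+1})=x^*$ for all large $j$. Otherwise no run alternates.*

**Proof.** A half-integral point is the center of the smallest face of the cube containing it, so Lemma 2.2 and Theorem 3.1 apply. Conversely, by Lemma 2.1 an alternating run expresses $x^*$ as the average of two vertices. ∎

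When ties are avoided by a margin, the energy also bounds the waiting time.

**Theorem 3.5.** *Suppose $Z=-Z$, the $v_k$ are integral, $t\le t_0/2$ and $0<\delta\le1$. Suppose that at every iterate each piece with $v_k\ne v^j$ exceeds $w(\pi^j)$ by at least $\delta t$. Then $v^J+v^{J+1}=0$ for some*

$$J\le\frac2\delta\left(\frac{|\pi^0-\pi^*|^2}{t^2}+\frac{G^2}4\right).$$

**Proof.** By (3.3), a step with index outside $K_0$ lowers $\Phi$ by at least $t^2$. Suppose $k(j),k(j+1)\in K_0$ and $v^{j+1}\ne-v^j$. By the margin, $v^j$ is a vertex of $Z$. Hence so is $-v^j$, which therefore equals $v_l$ for some $l\in K_0$. The margin at $\pi^{j+1}$ and (3.2) show that step $j$ lowers $\Phi$ by at least $\delta t^2$.

Thus, until alternation begins, one of any two successive steps lowers $\Phi$ by at least $\delta t^2$. Now use (3.4). ∎

The schedule in [11] ends by halving its step parameter every $z$ iterations. If the step itself is halved in this way, a single $z$ serves for all stages.

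**Theorem 3.6.** *Suppose $Z=-Z$, the $v_k$ are integral, and $t<t_0$. Use the lexicographic rule in stages $i=0,1,\dots$ of $z$ iterations each, with step $\tau_i=2^{-i}t$ in stage $i$. For every $\pi^0$ and all sufficiently large $z$, the last two iterations of every stage satisfy (3.1).*

**Proof.** Applying (3.4) stage by stage, we find that all iterates lie within $D=|\pi^0-\pi^*|+2tG$ of $\pi^*$. By Hoffman's theorem [12] there is $\mu>0$ such that $w^*-w(\pi)$ is at least $\mu$ times the distance from $\pi$ to the optimal set. Put $C=\max(D/t,\,2G^2/\mu)$.

Suppose stage $i$ starts within $C\tau_i$ of the optimal set, as stage 0 does, and let $\hat\pi$ be the nearest maximizer. Then $|\hat\pi-\pi^*|\le D$. The maximizer $\hat\pi+2^{-i}(\pi^*-\hat\pi)$ may be used in place of $\pi^*$, and its threshold (2.2) is at least $2^{-i}t_0>\tau_i$.

By (3.4), the run with step $\tau_i$ stays within $(C+D/t+G)\tau_i$ of that point. It also stays on a translate of $\tau_i\mathbb Z^n$. So it enters its cycle within a number of steps bounded independently of $i$ and $z$, and Theorem 3.1 gives (3.1) on that cycle. For large $z$ the stage thus ends with (3.1). By (2.3), the next stage starts within $\tau_iG^2/\mu\le C\tau_{i+1}$ of the optimal set, which completes the induction. ∎

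## 4. The necessity of symmetry

Multiplying the equations $Ax=b$ by a nonsingular matrix $R$ replaces each $v_k$ by $Rv_k$. We call this a *rescaling*. It leaves $K_0$ and the $\gamma_k$ unchanged and replaces $Z$ by $RZ$, so Theorem 3.1 applies to every rescaling of a symmetric problem. No other rational problem behaves so well.

**Theorem 4.1.** *Suppose the $v_k$ are rational and $Z\ne-Z$. There is a rational rescaling such that, for every sufficiently small $t$, the runs from a nonempty open set of starting points never alternate.*

**Proof.** We find a direction in which $Z$ is lopsided, and make it dominate the iteration.

By Lemma 2.1, $Z$ is defined within its span by finitely many rational inequalities $g\cdot v\ge-1$. Let $\rho$ be the largest value of $g\cdot a$ over these $g$ and all $a\in Z$, and fix $g$ and $a$ attaining it. If $\rho\le1$, then $-Z\subseteq Z$ and so $Z=-Z$. Hence $\rho=r/s$ for integers $r>s>0$. The point $a'=-a/\rho$ satisfies all the inequalities, so it lies in $Z$. Moreover $g\cdot a'=-1$ and $sa+ra'=0$.

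By a first rescaling, write $v=(\alpha,u)$ with $\alpha=s\,g\cdot v$. Then $-s\le\alpha\le r$ on $Z$. Let $U^+$ and $U^-$ be the sets of $u$-parts of the faces $\alpha=r$ and $\alpha=-s$. These faces contain $a$ and $a'$ respectively, so $Q=sU^++rU^-$ contains $0$.

Let $Q_0$ be the face of $Q$ having $0$ in its relative interior. Choose $d$ such that $Q_0$ is the set minimizing $d\cdot u$ on $Q$. Then $Q_0=sU_0^++rU_0^-$, where $U_0^\pm$ is the set minimizing $d\cdot u$ on $U^\pm$.

Consider the following auxiliary iteration on pairs $(\eta,\zeta)$, started with $\frac14<\eta<\frac34$ and $|\zeta|<1$.

- If $\eta<0$, add $(r,u)$, where $u$ is any minimizer of $\zeta\cdot u$ on $U_0^+$.
- If $\eta>0$, add $(-s,u)$, where $u$ is any minimizer of $\zeta\cdot u$ on $U_0^-$.

The number $\eta$ stays in $(-s,r)$ with $|\eta|>\frac14$, and each step adds $r$ to it modulo $r+s$. So it returns to its value after $r+s$ steps, of which $s$ are of the first kind and $r$ of the second.

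Over such a block, $\zeta$ changes by a vector $W\in Q_0$. Since $\zeta$ moves only a bounded distance within the block, its value at the start satisfies

$$\zeta\cdot W\le\min_{W'\in Q_0}\zeta\cdot W'+C\le-\mu|\bar\zeta|+C .$$

Here $\bar\zeta$ is the projection of $\zeta$ on the span of $Q_0$, and $\mu,C$ are positive constants. Hence

$$|\bar\zeta+W|^2\le|\bar\zeta|^2-2\mu|\bar\zeta|+C'$$

for a constant $C'$, while $\zeta-\bar\zeta$ is unchanged by the block. It follows that $|\zeta|$ is bounded, uniformly over all runs of the auxiliary iteration.

Now rescale $(\alpha,u)$ to $(\alpha,\epsilon u)$. In the rescaled problem write

$$\pi-\pi^*=t\,\big(\eta,\ \epsilon(Md+\zeta)\big).$$

Piece $k$ has the value

$$w^*+\gamma_k+t\,[\,\eta\alpha_k+\epsilon^2M\,d\cdot u_k+\epsilon^2\zeta\cdot u_k\,],$$

and choosing it adds $(\alpha_k,u_k)$ to $(\eta,\zeta)$. Take $M$ large, then $\epsilon>0$ small and rational, and then any sufficiently small $t$. Throughout the range of the auxiliary iteration, an active index then minimizes first $\gamma_k$, next $\eta\alpha_k$, next $d\cdot u_k$, and last $\zeta\cdot u_k$.

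By induction, the true run from any of our starting points is a run of the auxiliary iteration. The first coordinate of $v^j+v^{j+1}$ is therefore $2r$, $r-s$ or $-2s$, and never zero. ∎

Nor can the constant step simply be replaced by the rule of [11],

$$t_j=\lambda\,\frac{\bar w-w(\pi^j)}{|v^j|^2},\qquad \bar w>w^*. \tag{4.1}$$

Let $w(\pi)=-\max_i|u_i\cdot\pi|$, with $u_1=(2,2,0)$, $u_2=(2,0,2)$ and $u_3=(1,0,-1)$. Then $Z=-Z$. In the variable $\xi=8\pi/(\lambda\bar w)$, a step is

$$\xi\mapsto\xi+(8-\lambda\,\xi\cdot v)\,v/|v|^2.$$

At $\lambda=0$ the choices $-u_1,\ u_2,\ -u_3$ are made without ties along the path

$$(2,1,-3)\to(0,-1,-3)\to(2,-1,-1)\to(-2,-1,3).$$

Let $T_\lambda$ be the composition of these three affine maps. Since $T_0$ is a translation, for small $\lambda>0$ the equation $T_\lambda\xi=-\xi$ has a solution near $(2,1,-3)$. This gives a cycle of length six in which no two successive subgradients cancel. The affine maps are nonexpansive, so all nearby runs make the same choices forever.

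## 5. The assignment problem

Let $a_{ir}$ be the cost for man $i$ to do job $r$. The function studied in [11] is

$$w(\pi)=\sum_i\pi_i+\sum_r\min_i\,[a_{ir}-\pi_i].$$

Here $X$ is a product of simplices, one for each job, and the $i$th coordinate of $v$ is one minus the number of jobs given to man $i$. Let $N(r)$ be the set of men who do job $r$ in at least one optimal assignment.

**Theorem 5.1.** *For the assignment problem, $Z=-Z$ if and only if $|N(r)|\le2$ for every $r$. This holds for almost every symmetric cost matrix with the diagonal forbidden.*

**Proof.** The face $F$ of Lemma 2.2 is the product of the simplices on the sets $N(r)$. The $i$th coordinate on $Z$ thus ranges from $1-\#\{r:i\in N(r)\}$ to $1-\#\{r:N(r)=\{i\}\}$. If $Z=-Z$, these endpoints sum to zero. Summing over $i$ gives

$$\sum_r\max(|N(r)|,2)=2n,$$

so $|N(r)|\le2$ for every $r$.

Conversely, suppose that this holds. Remove the jobs with $|N(r)|=1$ together with their men, who belong to no other $N(r)$. Each remaining man belongs to at least two of the remaining sets, and so, by counting, to exactly two. Hence $F$ is a product of segments whose center gives every man a total of one job, and $Z=-Z$.

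For symmetric costs, an optimal assignment $x$ yields an optimal fractional perfect matching $\frac12(x+x^{\mathsf T})$. For almost all costs that matching is unique. It is then a vertex, whose support consists of disjoint edges and odd cycles [2]. The set $N(r)$ lies among the at most two neighbors of $r$ in that support. ∎

The three large assignment problems of [11] were symmetric, and none of them terminated. For generic problems of that type, a small constant step gives alternation whether or not termination is possible. With integral costs, $1/t$ an integer and $\pi_i^0=ti/n$, the modified costs of different men differ modulo $t$ by at least $t/n$. The margin condition of Theorem 3.5 then holds with $\delta=1/n$.

## 6. The traveling-salesman problem

Here $X$ is the convex hull of the 1-trees, each consisting of a spanning tree on the cities $2,\dots,n$ and two edges at city 1. The relaxed equations require every degree to be two [9]. Call a nonempty set $S\subseteq\{2,\dots,n\}$ *tight* if the edges within $S$ have total $x^*$-weight $|S|-1$.

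**Theorem 6.1.** *Suppose that the relaxation has a unique solution $x^*$. Then $Z=-Z$ if and only if $2x^*$ is integral and every tight set with more than one city is the disjoint union of two tight sets.*

**Proof.** We use Lemma 2.2. If $F$ is symmetric about $x^*$, then $x^*$ is the midpoint of two vertices, so we may assume $2x^*$ integral. The face $F$ is the product of a face $F'$ of the spanning-tree polytope and a factor for the edges at city 1. A vertex of the latter factor uses all edges of weight 1 and any half of those of weight $\frac12$, so that factor is symmetric.

Take a maximal laminar family $\mathcal L$ of tight sets. It contains the singletons and $\{2,\dots,n\}$. For $S\in\mathcal L$ with $|S|>1$, form a multigraph $H_S$ whose nodes are the maximal members of $\mathcal L$ properly contained in $S$. Its edges are the edges of positive weight joining different nodes.

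Any $l$ nodes of $H_S$ span weight at most $l-1$, with equality exactly when their union is tight. By maximality, equality holds only for single nodes and for the whole node set. Edmonds' description [5] of the spanning-tree polytope consists of these inequalities, the equation for the whole node set, and nonnegativity. So $x^*$ restricts to a relatively interior point of the spanning-tree polytope of $H_S$.

The product of these polytopes is the face on which the members of $\mathcal L$ are tight and the edges outside the support vanish. It is therefore $F'$.

If $H_S$ has two nodes, it consists of one edge of weight 1 or two of weight $\frac12$, and its factor is symmetric. If it has more, any two nodes are joined by weight less than 1, so it is a simple graph with all weights $\frac12$. The edges at one node then extend to a spanning tree. The reflection of this tree in $x^*$ is its complement, which misses that node, so the factor is not symmetric.

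Thus $F$ is symmetric exactly when every $H_S$ has two nodes. Every tight set belongs to some $\mathcal L$, so symmetry implies the splitting condition. Conversely, repeated splitting produces a maximal $\mathcal L$ in which every $H_S$ has two nodes. ∎

The condition of Theorem 6.1 has arisen before for a different purpose. It describes the *half-integral cycle cut instances* of Jin, Klein and Williamson [13, Section 2.2], which include the standard examples with integrality ratio tending to $4/3$. When such a point is the unique optimum, the Held–Karp ascent, run as in Theorem 3.1, ends by producing two 1-trees whose average is that point.

Half-integrality alone is not enough here, even without rescaling. The Appendix gives a ten-city problem with a unique half-integral solution on which an open set of runs has period four.

## 7. Larger denominators

Corollary 3.4 suggests that a unique solution with denominator $q$ might be the average of $q$ successive Lagrangian solutions. This fails for every $q\ge3$, because the iteration can then simulate a circuit. Simulations of this general kind are known for other algorithms, including online gradient descent [4].

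**Theorem 7.1.** *Fix $q\ge3$, and let $x^*=(1/q,\dots,1/q)$. Consider problems (2.4) over the unit cube with $c=0$, $A$ a nonsingular integral matrix, and $b=Ax^*$.*

(a) *For each $r\ge1$ there is such a problem, with $(q+1)r$ variables and entries bounded by a polynomial in $r$, in which for every $t>0$ a nonempty open set of runs has least period $q2^r$.*

(b) *Given $A$ and a rational $\pi^0$, with $t=1$, it is PSPACE-hard to decide whether $x^*$ is ever the average of $q$ successive $x^j$.*

**Proof.** Divide the variables into nonempty layers $L_i$, indexed modulo $q$. Let each $e\in L_i$ be a threshold gate, which reads a 0-1 vector $\xi$ on $L_{i-1}$ and outputs 1 exactly when $\sum_fB_{ef}\xi_f<\theta_e$. The weights $B_{ef}$ are integers, zero unless $f\in L_{i-1}$, and $\theta_e\in\mathbb Z+\frac12$. From a vector $\xi^{-1}$ on $L_{-1}$, the gates compute vectors $\xi^j$ on $L_j$ for $j=0,1,\dots$.

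For a large integer $N$ put

$$A=NI+B,\qquad \beta_e=-\theta_e+\frac1q\sum_f(B_{ef}-B_{fe}),$$

and write $\pi=t\,(AS+N(A^{\mathsf T})^{-1}\beta)$. The iteration becomes $S^{j+1}=S^j+x^j-x^*$. The variable $x_e$ is 1 or 0 according as

$$\frac{(A^{\mathsf T}\pi)_e}{t}=N^2S_e+N\big[((B+B^{\mathsf T})S)_e+\beta_e\big]+(B^{\mathsf T}BS)_e \tag{7.1}$$

is negative or positive. We claim that the following description, imposed at $j=0$, persists:

$$S_e^j=\begin{cases}0,&e\in L_j,\\ \xi_e^{j-1}-1/q,&e\in L_{j-1},\\ 1-l/q,&e\in L_{j-l},\quad 2\le l\le q-1.\end{cases} \tag{7.2}$$

Outside $L_j$ we have $|S_e|\ge1/q$, and the first term of (7.1) decides the sign. Thus $x_e^j=1-\xi_e^{j-1}$ on $L_{j-1}$, and $x_e^j=0$ on the other layers outside $L_j$.

Since $q\ge3$, we have $S_f=1/q$ throughout $L_{j+1}$. For $e\in L_j$ the bracket in (7.1) therefore equals $\sum_fB_{ef}\xi_f^{j-1}-\theta_e$. This has absolute value at least $\frac12$ and decides the sign, so $x_e^j=\xi_e^j$.

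These values of $x^j$ give (7.2) at time $j+1$. An $N$ polynomial in the number of variables and the magnitudes of the weights and thresholds suffices, and makes $A$ nonsingular. There are finitely many states and no ties, so nearby starting points give the same choices. By (7.2), $\pi^j=\pi^{j'}$ exactly when $j\equiv j'\pmod q$ and $\xi^{j-1}=\xi^{j'-1}$.

For (a), let $L_0$ hold bits $a_1,\dots,a_r$. Let $L_1$ hold copies of them and the products $y_i=a_1\cdots a_i$. Let $L_2$ compute the bits $a_i+y_{i-1}-2y_i$, where $y_0=1$. The remaining layers, including $L_0$, copy their predecessors. All these gates are threshold gates, and each round adds one to a binary counter modulo $2^r$.

For (b), take a Turing machine with a polynomially bounded tape, modified so that its configuration stands still exactly when it has accepted. Encode the configuration in $L_0$ so that each new bit depends on boundedly many old ones. Let $L_1$ and $L_2$ compute the next configuration by conjunctions and disjunctions, and let the other layers copy. The average of $x^j,\dots,x^{j+q-1}$ is $x^*$ exactly when $\pi^{j+q}=\pi^j$. This happens for some $j$ if and only if the machine accepts. ∎

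For $q=2$ the layers before and after $L_j$ coincide, and a gate sees the symmetric weights $B+B^{\mathsf T}$. That is the setting of Goles and Olivos [8], in which no counter can be built.

## 8. Conclusions

The cancellation observed in [11] is the necessary outcome of the small-constant-step method, with lexicographic ties, on a recognizable class of problems. The class includes programs over the cube with a unique half-integral solution, generic symmetric assignment problems, and traveling-salesman relaxations whose unique solution is a half-integral cycle cut point. On these problems the method has a stopping test that is sure to be met, and the last two subproblem solutions give an exact primal optimum.

We do not know whether Theorem 4.1 holds for irrational data. Nor do we know how long the period of the unscaled 1-tree iteration can be when the solution is half-integral.

## Appendix

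Take ten cities with the following costs.

- Cost 0: the edges (1,10), (2,5), (3,8), (4,7), (6,9).
- Cost 1: the edges (2,3), (3,4), (4,5), (5,6), (6,7), (8,9).
- Cost 2: the edges (1,2), (1,7), (8,10), (9,10).
- Cost 3: all other edges.

When the edges of cost 0 are contracted, those of cost 1 form a complete graph on four nodes. The minimum 1-trees at $\pi=0$ cost 7. Each consists of the edges of cost 0, a spanning tree of that complete graph, one of (1,2) and (1,7), and one of (8,10) and (9,10).

For small $\pi$, the choice among these 1-trees is made by the edge weights $\pi_i+\pi_l$. For every small $t$, the greedy algorithm gives the unique choices shown in Table A1, and $\pi^4=\pi^0$.

**Table A1.** A run of period four

| $j$ | $4\pi^j/t$ | chosen edges of positive cost | $v^j$ |
|---|---|---|---|
| 0 | (0, 0, 1, 1, −1, 5, 3, 4, 6, 0) | (2,3), (4,5), (5,6), (1,2), (8,10) | (0, 1, 0, 0, 1, 0, −1, 0, −1, 0) |
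| 1 | (0, 4, 1, 1, 3, 5, −1, 4, 2, 0) | (3,4), (4,5), (6,7), (1,7), (9,10) | (0, −1, 0, 1, 0, 0, 1, −1, 0, 0) |
| 2 | (0, 0, 1, 5, 3, 5, 3, 0, 2, 0) | (2,3), (3,4), (8,9), (1,2), (8,10) | (0, 1, 1, 0, −1, −1, −1, 1, 0, 0) |
| 3 | (0, 4, 5, 5, −1, 1, −1, 4, 2, 0) | (5,6), (6,7), (8,9), (1,7), (9,10) | (0, −1, −1, −1, 0, 1, 1, 0, 1, 0) |

Since there are no ties, all nearby runs make the same choices. The average of the four 1-trees is feasible and costs 7, so it is optimal, and every optimal solution is a combination of minimum 1-trees at $\pi=0$.

Any optimal solution therefore has weight 1 on the edges of cost 0, which form a perfect matching. Its remaining weight lies on the odd cycles $(1,2,\dots,7)$ and $(8,9,10)$, where the degree equations force every weight to be $\frac12$. So the solution is unique and half-integral.
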